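\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\title{A short proof of the conjugation formula\\ for set-valued convex compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathscr{G}}
\renewcommand{\P}{\mathscr{P}}
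\newcommand{\of}[1]{\left(#1\right)}
\newcommand{\cb}[1]{\left\{#1\right\}}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ararat's formula for the conjugate of the composition of two convex set-valued functions. Both sides of the formula are read off from one convex set, and the only result we quote is the strict separation theorem. No semicontinuity is needed, and the infimum in the formula turns out to be attained. The original statement is false as printed and needs two corrections: the zero multiplier must be admitted, and the compact generator of the dual cone must avoid the origin, as the original proof tacitly assumes. We show by examples that both corrections are necessary. Under the second one, we also determine exactly when the printed formula holds.

\medskip
\noindent\textbf{Keywords and phrases:} set-valued function, convex function, composition, conjugation, separation theorem

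\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 26E25, 46A55, 49J53, 90C48.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dual representations in convex analysis rest on rules for calculating conjugates. For extended real-valued functions, the rules for sums and compositions are classical; see \citet[Chapter~2]{zalinescu}. For functions with values in a complete lattice of sets, a conjugation theory is developed in \citet{ham09} and surveyed in \citet{survey}. In this theory, the conjugate of a set-valued function $R$ is determined by the ordinary conjugates of its \emph{scalarizations} $\varphi_{R,z^\ast}$.

The composition of two convex set-valued functions $F,G$ is treated in \citet{ararat}. The main result there, Theorem~3.8, asserts that
\begin{equation}\label{eq:printed}
\varphi^\ast_{F\circ G,z^\ast}(x^\ast)=\inf_{y^\ast\in\Y^\ast_G}\of{\varphi^\ast_{G,y^\ast}(x^\ast)+\varphi^\ast_{F,z^\ast}(y^\ast)}
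\end{equation}
whenever $\varphi_{F\circ G,z^\ast}$ is proper, where $\Y^\ast_G$ consists of the \emph{nonzero} $y^\ast$ for which $\varphi_{G,y^\ast}$ is proper. The hypotheses are a compactness condition on a dual cone, an unboundedness or monotonicity condition on $G$, closedness of the values of $F,G$, and lower semicontinuity of their scalarizations. The proof compares two auxiliary saddle functions, applies Liu's minimax inequality to them, and finishes with Lagrange duality and a case analysis on properness.

The closest related results use interiority conditions. In \citet[Theorem~4.6]{nam}, a chain rule of the same shape is obtained in finite dimensions under a relative interior condition, by means of the formula for the support function of an intersection; that paper also develops calculus rules in infinite dimensions. In \citet[Section~5]{long}, the conjugate of an optimal value function is calculated in locally convex spaces for data whose graphs and epigraphs have interior points. The hypotheses of \citet{ararat} do not supply interior points in the given topology. To argue along these lines, one would pass to the Mackey topology, verify a qualification condition there, and then invoke a duality theorem.

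In this paper, we argue directly. We write both sides of \eqref{eq:printed} in terms of one convex set. Each point of this set imposes a linear inequality on the multiplier. Each inequality has an evident solution in a fixed compact convex set, and a lemma of a few lines gives a common solution. No minimax or duality theorem is quoted, and no result of \citet{ararat} is used. The ingredients are classical. The lemma is the linear case of a principle on convex inequalities that goes back to \citet{bks} and \citet{fgh}. Attaching a multiplier to the objective and then showing that it is nonzero is the familiar device of F.~John and M.~Slater. Our contribution is the observation that these two ideas suffice.

The statement of \citet[Theorem~3.8]{ararat} cannot be proved verbatim: \eqref{eq:printed} can fail on the real line because $y^\ast=0$ is left out (Example~\ref{ex:zero}). Moreover, the compact set in its hypotheses must be understood not to contain the origin (Example~\ref{ex:base}). With this understanding, Theorem~\ref{thm:conj} establishes the formula with $y^\ast=0$ admitted, and it establishes \eqref{eq:printed} itself in every instance in which \eqref{eq:printed} is true. It also removes the closedness and semicontinuity hypotheses.

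Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:comp} contains the theorem and the two examples. The proof is in Section~\ref{sec:proof}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

We keep the notation of \citet{ararat}. Throughout, $\X,\Y,\Z$ are Hausdorff locally convex real linear spaces. Their topological duals $\X^\ast,\Y^\ast,\Z^\ast$ carry the weak* topologies. We set $\inf\emptyset=+\infty$.

\subsection{Extended real-valued functions}

For $\rho\colon\X\to[-\infty,+\infty]$, we write $\dom(\rho)\coloneqq\{x\in\X\mid\rho(x)<+\infty\}$. The function $\rho$ is \emph{proper} if this set is nonempty and $\rho$ never takes the value $-\infty$. Its \emph{conjugate} is $\rho^\ast(x^\ast)\coloneqq\sup_{x\in\X}(\ip{x^\ast,x}-\rho(x))$, $x^\ast\in\X^\ast$.

\subsection{Cones and lattices of sets}

Let $\Z$ be preordered by a closed convex cone $\Z_+$, and let $\Z_+^+$ be the cone of all $z^\ast\in\Z^\ast$ that are nonnegative on $\Z_+$. The lattice $\P_+(\Z)$ consists of the sets $A\subseteq\Z$ with $A+\Z_+=A$, including $\emptyset$, and $\G_+(\Z)$ consists of its closed convex members. The same conventions apply to $\Y$.

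We use the strict separation theorem \citep[Theorem~3.4(b)]{rudin} in the case where the closed set is a cone.

\begin{theorem}\label{thm:sep}
In a locally convex space, let $D$ be a nonempty closed convex cone and let $A$ be a nonempty compact convex set disjoint from $D$. Then, some continuous linear functional is nonnegative on $D$ and negative on $A$.
\end{theorem}

\subsection{Set-valued functions}

A function $R\colon\X\to\P_+(\Z)$ has \emph{domain} $\dom(R)\coloneqq\{x\mid R(x)\neq\emptyset\}$ and \emph{graph} $\gr(R)\coloneqq\{(x,z)\mid z\in R(x)\}$. It is \emph{convex} if its graph is convex. For every $z^\ast\in\Z^\ast$, including $z^\ast=0$, its \emph{scalarization} is $\varphi_{R,z^\ast}(x)\coloneqq\inf_{z\in R(x)}\ip{z^\ast,z}$. Thus, $\dom(\varphi_{R,z^\ast})=\dom(R)$ and
\begin{equation}\label{eq:graph}
\varphi^\ast_{R,z^\ast}(x^\ast)=\sup_{(x,z)\in\gr(R)}\of{\ip{x^\ast,x}-\ip{z^\ast,z}}.
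\end{equation}
We put $\Z^\ast_R\coloneqq\{z^\ast\in\Z^\ast\setminus\{0\}\mid\varphi_{R,z^\ast}\text{ is proper}\}$. Since $R(x)+\Z_+=R(x)$, the function $\varphi_{R,z^\ast}$ can take a finite value only if $z^\ast\in\Z_+^+$.

For $z^\ast\in\Z^+_+\setminus\{0\}$ and $r\in[-\infty,+\infty]$, let $H(z^\ast,r)\coloneqq\{z\in\Z\mid\ip{z^\ast,z}\geq r\}$. The \emph{(negative) conjugate} of $R$ is
\begin{equation}\label{eq:svconj}
-R^\ast(x^\ast,z^\ast)\coloneqq\cl\bigcup_{x\in\X}\big(R(x)+H(z^\ast,-\ip{x^\ast,x})\big)=H\big(z^\ast,-\varphi^\ast_{R,z^\ast}(x^\ast)\big).
\end{equation}
The last equality follows from \eqref{eq:graph}, as the union is that of the parallel halfspaces $H(z^\ast,\ip{z^\ast,z}-\ip{x^\ast,x})$ with $(x,z)\in\gr(R)$.

\section{Set-valued compositions}\label{sec:comp}

The \emph{composition} of $F\colon\Y\to\P_+(\Z)$ and $G\colon\X\to\P_+(\Y)$ is given by
\[
F\circ G(x)\coloneqq\cl\co\bigcup_{y\in G(x)}F(y)\in\G_+(\Z),\quad x\in\X.
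\]
We work under Assumptions~3.5 and~3.6 of \citet{ararat}, in the following form.

\begin{assumption}\label{asmp:base}
There is a weak*-compact convex set $\B\subseteq\Y^\ast$, with $0\notin\B$, such that each element of $\Y_+^+\setminus\{0\}$ is a positive multiple of an element of $\B$.
\end{assumption}

\begin{assumption}\label{asmp:G}
At least one of the following is true:
\begin{enumerate}[(a)]
\item $\inf_{x\in\X}\varphi_{G,y^\ast}(x)=-\infty$ for all nonzero $y^\ast\in\B$.
\item $\X$ is preordered by a closed convex cone $\X_+$, the set $\X_+^\sharp$ of points at which every element of $\X_+^+\setminus\{0\}$ is positive is nonempty, and $\varphi_{G,y^\ast}(x+\bar x)<\varphi_{G,y^\ast}(x)$ for all $x\in\X$, $\bar x\in\X_+^\sharp$ and nonzero $y^\ast\in\B$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:asmp}
The condition $0\notin\B$ is not printed in \citet{ararat}, but the proof there depends on it: at $y^\ast=0$, Lemma~4.2(i) of that paper would say that $\dom(G)=\emptyset$. Also, the monotonicity in (b) is printed there as an equivalence, of which we need only one direction.
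\end{remark}

We can now state the main result.

\begin{theorem}\label{thm:conj}
Let $F\colon\Y\to\P_+(\Z)$ and $G\colon\X\to\P_+(\Y)$ be convex, and let Assumptions~\ref{asmp:base},~\ref{asmp:G} hold. Fix $x^\ast\in\X^\ast$ and $z^\ast\in\Z^\ast_{F\circ G}$, and write
\[
\psi(y^\ast)\coloneqq\varphi^\ast_{G,y^\ast}(x^\ast)+\varphi^\ast_{F,z^\ast}(y^\ast),\quad y^\ast\in\Y^\ast.
\]
\begin{enumerate}[(i)]
\item We have
\[
\varphi^\ast_{F\circ G,z^\ast}(x^\ast)=\min_{y^\ast\in\Y^\ast_G\cup\{0\}}\psi(y^\ast),\qquad
-(F\circ G)^\ast(x^\ast,z^\ast)=\bigcap_{y^\ast\in\Y^\ast_G\cup\{0\}}H(z^\ast,-\psi(y^\ast)).
\]
\item These formulae remain true with $\Y^\ast_G$ as the index set, and with an infimum in place of the minimum, if and only if $\dom(\psi)\neq\{0\}$.
\end{enumerate}
\end{theorem}

We postpone the proof to Section~\ref{sec:proof}. The exceptional case in (ii) is often easy to exclude.

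\begin{corollary}\label{cor:printed}
In the setting of Theorem~\ref{thm:conj}, formula \eqref{eq:printed} holds if its right-hand side is finite, or if $\varphi_{F,z^\ast}$ is unbounded below, or if $x^\ast$ is unbounded above on $\dom(G)$.
\end{corollary}

\begin{proof}
In the first case, $\dom(\psi)$ has a nonzero element. In the other two cases,
\[
\psi(0)=\sup_{x\in\dom(G)}\ip{x^\ast,x}-\inf_{y\in\Y}\varphi_{F,z^\ast}(y)=+\infty.\qedhere
\]
\end{proof}

The next two examples show that neither correction can be avoided. In both, $\X=\Z=\R$ with the usual order and $z^\ast=1$. The functions $F,G$ are convex, with closed values and lower semicontinuous scalarizations, and all printed hypotheses of \citet[Theorem~3.8]{ararat} are satisfied.

\begin{example}[The zero multiplier is needed]\label{ex:zero}
Let $\Y=\R$, $\Y_+=\R_+$, $\B=\{1\}$, $G(x)=[-x,+\infty)$ and $F\equiv\R_+$. For $y^\ast>0$, we have $\varphi_{G,y^\ast}(x)=-y^\ast x$, so both parts of Assumption~\ref{asmp:G} hold. The functions $\varphi_{F,1}$ and $\varphi_{F\circ G,1}$ vanish identically, so their conjugates equal $0$ at the origin and $+\infty$ elsewhere. Hence, at $x^\ast=0$, formula \eqref{eq:printed} reads $0=+\infty$. In the original proof, the zero multiplier is lost in the last display, where a factor $\lambda\geq0$ is absorbed into the cone $\Y^\ast_G$.
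\end{example}

\begin{example}[The condition $0\notin\B$ is needed]\label{ex:base}
Let $\Y=\ell^2$, $\Y_+=\ell^2_+$ and $\B=\{y^\ast\in\ell^2_+\mid\|y^\ast\|\leq1\}$. With $e=(2^{-n})_{n\geq1}$ and $d=(4^{-n})_{n\geq1}$, let $G(x)=-xe+\ell^2_+$, and let $F(y)=\R_+$ for $y\in\R d$ and $F(y)=\emptyset$ otherwise. For nonzero $y^\ast\in\B$, we have $\varphi_{G,y^\ast}(x)=-x\ip{y^\ast,e}$ with $\ip{y^\ast,e}>0$, so both parts of Assumption~\ref{asmp:G} hold.

For $s\in\R$, the relation $sd\in G(x)$ means that $x+2^{-n}s\geq0$ for all $n$. Such an $s$ exists if and only if $x\geq0$. Hence, $\varphi_{F\circ G,1}$ is $0$ on $\R_+$ and $+\infty$ elsewhere, and its conjugate at $x^\ast=-1$ is $0$. On the other hand, $\varphi^\ast_{G,y^\ast}(-1)<+\infty$ forces $y^\ast\in\ell^2_+$ and $\ip{y^\ast,e}=1$. Then, $\ip{y^\ast,d}>0$, so that $\varphi^\ast_{F,1}(y^\ast)=+\infty$. Thus, $\psi\equiv+\infty$, and the formula fails whether or not $y^\ast=0$ is admitted.
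\end{example}

\section{Proof of Theorem~\ref{thm:conj}}\label{sec:proof}

The only preparation is the following classical lemma (cf.\ \citealp{bks,fgh}), which we prove in full.

\begin{lemma}\label{lem:common}
Let $K$ be a nonempty compact convex subset of a topological linear space, and let $\mathcal{L}$ be a convex set of continuous linear functionals. If each member of $\mathcal{L}$ is nonnegative at some point of $K$, then all members of $\mathcal{L}$ are nonnegative at a common point of $K$.
\end{lemma}

\begin{proof}
By compactness, it suffices to find a common point for finitely many $h_1,\ldots,h_n\in\mathcal{L}$. If there is none, then the compact convex set $(h_1,\ldots,h_n)(K)\subseteq\R^n$ is disjoint from $\R^n_+$. Theorem~\ref{thm:sep} gives $\lambda\in\R^n_+\setminus\{0\}$ such that $\sum_i\lambda_ih_i<0$ on $K$. After scaling $\lambda$ so that $\sum_i\lambda_i=1$, this functional belongs to $\mathcal{L}$, a contradiction.
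\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
By \eqref{eq:svconj}, each set-valued formula is equivalent to its scalar counterpart, so we treat only the latter. As $\varphi_{F\circ G,z^\ast}$ is proper, we can fix $(x^0,y^0)\in\gr(G)$ with $F(y^0)\neq\emptyset$. Let $p\coloneqq\varphi^\ast_{F\circ G,z^\ast}(x^\ast)>-\infty$ and
\[
C\coloneqq\cb{\big(v-y,\ \ip{x^\ast,x}-\ip{z^\ast,z}\big)\mid y\in G(x),\ z\in F(v)}\subseteq\Y\times\R.
\]
This set is convex, being a linear image of $\gr(G)\times\gr(F)$. Taking a closed convex hull does not change the infimum of $z^\ast$ over a set, so \eqref{eq:graph} gives
\begin{equation}\label{eq:C}
p=\sup_{(0,r)\in C}r,\qquad\psi(y^\ast)=\sup_{(u,r)\in C}\of{\ip{y^\ast,u}+r}.
\end{equation}
In particular, $\psi$ is convex and $\psi\geq p$. Moreover, $\dom(\psi)\subseteq\Y^\ast_G\cup\{0\}$: since $\dom(G)\neq\emptyset$, an improper $\varphi_{G,y^\ast}$ takes the value $-\infty$, and then its conjugate is identically $+\infty$.

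\medskip
(i) We may assume that $p$ is finite, and we must find $y^\ast\in\Y^\ast$ with $\psi(y^\ast)\leq p$. We apply Lemma~\ref{lem:common} in $\Y^\ast\times\R$ to the compact convex set
\[
K\coloneqq\{(0,1)\}\cup\cb{((1-t)b,t)\mid b\in\B,\ t\in[0,1]}
\]
and the convex family of functionals
\[
h_{u,r}(y^\ast,t)\coloneqq t(p-r)-\ip{y^\ast,u},\quad(u,r)\in C.
\]
To check its hypothesis, let $(u,r)\in C$ arise from $y\in G(x)$ and $z\in F(v)$.
\begin{itemize}
\item If $u\in\Y_+$, then $v=y+u\in G(x)$. Hence, $(0,r)\in C$ and $h_{u,r}(0,1)=p-r\geq0$.
\item If $u\notin\Y_+$, then Theorem~\ref{thm:sep} and Assumption~\ref{asmp:base} give $b\in\B$ with $h_{u,r}(b,0)=-\ip{b,u}>0$.
\end{itemize}
Therefore, there exists $(\bar y^\ast,t)\in K$ such that
\begin{equation}\label{eq:mult}
\ip{\bar y^\ast,u}+tr\leq tp\quad\text{for all }(u,r)\in C.
\end{equation}

Suppose that $t=0$. Then, $\bar y^\ast\in\B$, so $\bar y^\ast\neq0$. Taking $v=y^0$ in \eqref{eq:mult} yields $\ip{\bar y^\ast,y^0}\leq\ip{\bar y^\ast,y}$ for all $(x,y)\in\gr(G)$. Thus, $\varphi_{G,\bar y^\ast}$ attains the finite minimum $\ip{\bar y^\ast,y^0}$ at $x^0$, which is impossible under either part of Assumption~\ref{asmp:G}. Hence, $t>0$, and dividing \eqref{eq:mult} by $t$ gives $\psi(\bar y^\ast/t)\leq p$ by \eqref{eq:C}.

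\medskip
(ii) If $\dom(\psi)=\{0\}$, then $p$ is finite while the infimum of $\psi$ over $\Y^\ast_G$ is $+\infty$. If $0\notin\dom(\psi)$, then deleting the origin does not change the infimum. In the remaining case, $\dom(\psi)$ contains $0$ and some $y^\ast\neq0$. For $s\in(0,1)$, convexity gives
\[
\psi(sy^\ast)\leq(1-s)\psi(0)+s\psi(y^\ast)<+\infty,
\]
so $sy^\ast\in\Y^\ast_G$. Letting $s\downarrow0$, we get $\inf_{\Y^\ast_G}\psi\leq\psi(0)$, and the origin can again be deleted.
\end{proof}

\begin{remark}\label{rem:finite}
If $\Y$ is finite-dimensional, then Theorem~\ref{thm:conj} holds even when $0\in\B$. Indeed, separating the disjoint convex sets $C$ and $\{0\}\times(p,+\infty)$ gives a nonzero pair $(\bar y^\ast,t)$ with $t\geq0$ that satisfies \eqref{eq:mult}. If $t=0$, then $\varphi_{G,\bar y^\ast}$ attains a finite minimum as above. Hence, $\bar y^\ast\in\Y_+^+\setminus\{0\}$ is a positive multiple of a nonzero element of $\B$, which contradicts Assumption~\ref{asmp:G}. The rest of the proof is unchanged.
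\end{remark}

\section{Conclusion}\label{sec:conc}

Once corrected, the conjugation formula for set-valued convex compositions follows from separation and compactness alone, and each assumption has a single role. Assumption~\ref{asmp:base} provides a compact convex set in which to look for multipliers. Assumption~\ref{asmp:G} ensures that the multiplier of the objective is nonzero. As the proof shows, it can be replaced with the weaker requirement that $\varphi_{G,y^\ast}$ attain a finite minimum for no $y^\ast\in\B$.

\end{document}
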